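# Oblivious Routing of Multicommodity Multiroute Flows

Claude

*Autonomous unpublished manuscript*

**Abstract** An *$h$-route flow* serves each unit of demand by $h$ edge-disjoint paths, so that it survives any $h-1$ edge failures. We ask whether these paths can be chosen *obliviously*, from a distribution fixed for each commodity before the demands are known, with expected congestion close to that of the best $h$-route flow. For undirected networks with $k$ commodities and capacities in $[1,U]$, we prove that a competitive ratio of $O(hU\log^4 k)$ is achievable for every $h$. The factor $hU$ is necessary: for all integers $h\ge2$ and $U\ge1$ there is an outerplanar multigraph with $(h-1)^3U^2$ commodities on which every scheme has ratio at least $(h-1)U/4$. For a single source and uniform capacities, the ratio is $O(\log^3k)$, independently of $h$. For unrestricted capacities and every $h\ge 2$, the worst-case ratio is $\Theta(\sqrt k)$, in contrast to $\Theta(\log k)$ for $h=1$. The main tool is a way of spreading each terminal over many others, after which classical oblivious routing avoids any small set of edges with most of its flow.

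**Keywords** Multicommodity flow · Multiroute flow · Oblivious routing

## 1 Introduction

A theorem of Räcke [19,20] says that routing in an undirected network needs almost no coordination. One can fix a distribution over paths for each source-sink pair so that, for every demand, the congestion is within a logarithmic factor of the optimum. The bound holds for arbitrary capacities.

Multiroute flows [13,1] are the fault-tolerant counterpart of classical flows. An *elementary $h$-flow* consists of $h$ edge-disjoint paths with common ends and one unit of flow on each. An *$h$-route flow* is a non-negative combination of elementary $h$-flows. In their work on multiroute duality, Kolman and Scheideler [14] identified a basic difficulty with these flows: two vertices of a region may owe their connectivity to paths that leave the region, so regions cannot be treated independently. Their multilevel ball-growing controls the effect of such detours on cuts, for $h=3$.

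This paper asks about the detours themselves. *Can they be fixed in advance? That is, can each commodity choose its $h$ disjoint paths without knowing the demands, and still compete with the optimal $h$-route flow?*

Sampling $h$ paths from Räcke's distribution does not work, since the paths need not be disjoint. Nor can the classical optimum serve as the benchmark. On a cycle of length $n$ with unit capacities, sending two units between every two neighbours causes congestion 2, but requiring two disjoint paths raises it to $n$.

Background on classical oblivious routing can be found in Chapter 15 of Williamson and Shmoys [22].

### 1.1 Related results

Oblivious routing through random intermediate vertices goes back to Valiant and Brebner [21]. Räcke obtained a polylogarithmic ratio for general undirected graphs [19] and later the ratio $O(\log n)$ [20], which is optimal on grids [4,18]. Englert et al. [9] proved the bound $O(\log k)$ for $k$ terminals. Azar et al. [2] showed that an optimal scheme can be computed by linear programming. For directed and for node-capacitated graphs, there are polynomial lower bounds [2,12]. Ghaffari et al. [10] treated a different restriction on the routes, namely a bound on their length.

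For multiroute flows, the closest result is due to Bruhn et al. [6]. With one source, uniform capacities and sinks that are $h$-connected to the source, the maximum total classical flow is at most $2-2/h$ times the maximum total $h$-route flow, for $h\ge2$. Their flow is chosen with knowledge of the whole instance, and it need not serve prescribed demands. Bagchi et al. [3] studied online admission of requests for $h$ disjoint paths. Their algorithms use the current state of the network, and their bounds depend on its flow number.

Much of the remaining literature concerns multiroute cuts. Kolman and Scheideler proved approximate duality for $h\le3$ [14] and for a single source [15]. Further approximation algorithms are due to Chuzhoy et al. [8] and Guruganesh et al. [11]. We are not aware of earlier bounds on the competitive ratio of oblivious $h$-route routing against the optimal $h$-route flow, for any $h\ge2$. Routing each commodity as if it were alone gives the trivial ratio $k$.

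### 1.2 Our results and techniques

The main result is an oblivious $h$-route scheme with competitive ratio $O(hU\log^4k)$ for every undirected network with capacities in $[1,U]$ (Theorem 2). The scheme and the optimum use the same number $h$ of disjoint paths. For $h\ge 2$, a lower bound of $(h-1)U/4$ holds with only polynomially many commodities in $hU$ (Theorem 3). Thus the dependence on $h$ and $U$ is determined up to polylogarithmic factors.

Two further results complete the picture. For a single source and uniform capacities, the ratio is $O(\log^3k)$ for every $h$, even against classical flows (Theorem 1). For unrestricted capacities, the ratio $2\sqrt k$ is always achievable, and this is tight up to a constant factor for every $h\ge2$ (Theorem 4).

Some logarithmic loss is unavoidable for every $h$. Replacing each edge of a grid by $h$ parallel edges transfers the classical $\Omega(\log k)$ lower bound.

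The main difficulty is exact disjointness: a route must cross every separating cut on $h$ different edges. We first send flow from each terminal to a random set of other terminals, using no edge more than once. Isolating cuts and the Lovász–Cherkassky theorem keep the congestion of this phase low. We then continue by classical oblivious routing. If the first phase is short of $\mu$ edges in some cut, then about $\mu$ units of its flow end on the near side, scattered over many terminals. Because they are scattered, their continuation cannot be concentrated on the edges already used. This argument loses no factor of $h$.

For multiple sources, we apply the construction inside a hierarchy of clusters with small boundaries. Each commodity is routed in the smallest cluster where it is $h$-connected. The factor $h$ arises because the optimum may need only one of its $h$ paths to leave a subcluster.

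## 2 Oblivious $h$-Route Routing Problem

Let $G=(V,E)$ be a connected undirected graph, possibly with parallel edges, with capacities $c:E\to\mathbb R_{>0}$. There are $k\ge2$ commodities $(s_i,t_i)$ with $s_i\neq t_i$, and their ends are called *terminals*. Each pair is *$h$-connected*, that is, joined by $h$ edge-disjoint paths.

A *scheme* gives, for every $i$, a probability distribution on the elementary $h$-flows between $s_i$ and $t_i$. Let $p_i(e)$ be the probability that commodity $i$ uses the edge $e$. The *congestion* of the scheme for a demand $D\in\mathbb R_{\ge0}^k$ is
$$\max_{e\in E}\ \frac1{c(e)}\sum_iD_i\,p_i(e).$$
Let $\mathrm{opt}(D)$ be the least congestion of any scheme for $D$. Thus $\mathrm{opt}(D)\le1$ means that there is a capacity-respecting $h$-route flow in which the elementary flows of commodity $i$ have total weight $D_i$. A scheme has *competitive ratio* $r$ if its congestion is at most $r\cdot\mathrm{opt}(D)$ for every $D$.

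For a vertex set $S$, let $\delta(S)$ be the set of edges with exactly one end in $S$. For a non-negative vector $y$ on the edges, write $y(F)=\sum_{e\in F}y(e)$ and $\hat y(e)=\min\{1,y(e)\}$. We use the standard inequalities
$$y(\delta(S))+y(\delta(S'))\ \ge\ y(\delta(S\cap S'))+y(\delta(S\cup S')),\tag{1}$$
$$y(\delta(S))+y(\delta(S'))\ \ge\ y(\delta(S\setminus S'))+y(\delta(S'\setminus S)).\tag{2}$$

We say that $y$ *covers* the pair $(s,t)$ if $\hat y(\delta(S))\ge h$ for every $S$ that contains exactly one of $s,t$. By the following known fact (cf. [13,1]), it suffices to construct covering vectors.

**Lemma 1** *If $y$ covers $(s,t)$, then some distribution on elementary $h$-flows between $s$ and $t$ uses each edge $e$ with probability at most $\hat y(e)$.*

*Proof* There is an $s$-$t$ flow of value $h$ under the capacities $\hat y$. Orient the edges along this flow. In the resulting digraph with unit capacities, the flows of value $h$ form an integral polytope. Our flow is therefore a convex combination of $0/1$ flows of value $h$, and each of these contains $h$ edge-disjoint paths. □

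As in the classical case [2], it is also enough to prove that good schemes exist.

**Lemma 2** *For rational capacities, a scheme with the least competitive ratio can be computed in polynomial time.*

*Proof* Minimize $r$ over vectors $p_i\in[0,1]^E$ that cover $(s_i,t_i)$, subject to $\sum_iD_ip_i(e)\le r\,c(e)$ for all $e$ and all $D$ with $\mathrm{opt}(D)\le1$. The covering constraints are separated by minimum cut computations.

By Lemma 1, $\mathrm{opt}(D)\le1$ holds exactly when there are $s_i$-$t_i$ flows of value $hD_i$, with load at most $D_i$ on every edge, that together respect the capacities. So the remaining constraints are separated by one linear program of polynomial size for each edge. The ellipsoid method applies, and the decomposition in Lemma 1 takes polynomial time. □

We need three tools. Each concerns a connected graph $H$ with vertex set $K$, unit capacities and at most $2k$ terminals.

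A *traffic matrix* $X$ assigns a non-negative number to each ordered pair of terminals. A demand is a special case. Let $X[S]$ be the total traffic of the pairs with exactly one end in $S$, and let
$$\rho(X)=\max_{\emptyset\ne S\subsetneq K}\frac{X[S]}{|\delta(S)|}.$$

**Lemma 3 (Classical Routing [20,9])** *There is an integer $\alpha=O(\log k)$, $\alpha\geq 1$, depending only on $k$, with the following property. Every such $H$ has a linear map from traffic matrices $X$ to non-negative edge vectors $g[X]$ such that, for all $S$ and $e$,*
$$g[X](\delta(S))\ge X[S]\qquad\text{and}\qquad g[X](e)\le\alpha\,\rho(X).$$

*Proof* Theorems 3.4 and 3.5 of [9], with the construction in their proof, give a distribution over trees on the terminals with the following properties. Every tree edge has a set $S\subseteq K$ that splits the terminals as the edge does, and a path of $H$ between its ends. Sending $|\delta(S)|$ units along the path of each tree edge puts an expected load of $O(\log k)$ on every edge of $H$. (Parallel edges are merged for this purpose and then share their load equally.)

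Route each pair along its path in the random tree, replace the tree edges by their paths in $H$, and let $g[X]$ be the expected load. A tree edge carries $X[S]\le\rho(X)|\delta(S)|$ units, which gives the second inequality. The first holds for any routing. □

The second tool uses the disjointness of minimal isolating cuts. This fact, and its use on random sets of terminals, is familiar from the work of Li and Panigrahi [16].

We combine it with the fractional form of the theorem of Lovász [17] and Cherkassky [7]: *for any set of at least two marked vertices in an undirected network, there is a feasible flow on paths between distinct marked vertices such that, for every marked vertex $v$ simultaneously, the paths ending at $v$ have total value equal to the minimum cut between $v$ and the other marked vertices.*

**Lemma 4 (Isolation)** *Let $T_1,\dots,T_r$, $r\ge2$, be disjoint non-empty vertex sets, and let $Z_j=\bigcup_{i\ne j}T_i$. There are edge vectors $z_1,\dots,z_r$ with entries in $[0,1]$ and $\sum_jz_j(e)\le3$ for every $e$, such that for every $v\in T_j$, the maximum flow from $v$ to $Z_j$ under the capacities $z_j$ is the same as in $H$.*

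*Proof* Among the sets that contain $T_j$ and avoid $Z_j$, let $W_j$ have minimum boundary and, subject to that, be inclusion-minimal. If $W_i$ and $W_j$ intersected, then $W_i\setminus W_j$ and $W_j\setminus W_i$ would have strictly larger boundaries than $W_i$ and $W_j$, contradicting (2). So these sets are disjoint.

Contract each $T_j$ to a marked vertex and apply the Lovász–Cherkassky theorem. Let $z_j$ be 1 on the edges inside $W_j$. On every other edge, let it be the load of the paths that end at $T_j$. Each path has two ends, so $\sum_jz_j\le3$.

Every set $S'$ that contains $T_j$ and avoids $Z_j$ has $z_j(\delta(S'))\ge|\delta(W_j)|$. In particular, $z_j=1$ on $\delta(W_j)$. If $S$ contains $v\in T_j$ and avoids $Z_j$, then (1) gives
$$z_j(\delta(S))\ge z_j(\delta(S\cap W_j))+z_j(\delta(S\cup W_j))-|\delta(W_j)|\ge|\delta(S\cap W_j)|.$$
The last quantity is the size of a cut between $v$ and $Z_j$ in $H$. □

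The third tool is in the spirit of Räcke's well-linked clusters [19]. It concerns only cuts of bounded size, and it keeps the boundaries of the parts bounded as well.

**Lemma 5 (Partition)** *Let $\mathcal A$ be a family of subsets of $K$ that is closed under taking subsets, and let $M>0$. There is a partition $\mathcal P$ of $K$ such that:*

- *every part $C$ with more than one vertex belongs to $\mathcal A$ and has $|\delta(C)|\le M$;*
- *every $S\in\mathcal A$ with $|\delta(S)|\le M$ satisfies $\sum_{C\in\mathcal P}|\delta(S\cap C)|\le3|\delta(S)|$.*

*Proof* The partition into singletons has the first property. Among all partitions with this property, choose one with the fewest *crossing* edges, that is, edges between different parts.

Let $\mathrm{in}(S)$ count the crossing edges with both ends in $S$, and let $\mathrm{out}(S)$ count the non-crossing edges in $\delta(S)$. We have $\sum_C|\delta(S\cap C)|=|\delta(S)|+2\,\mathrm{in}(S)$. So it suffices to show that $\mathrm{in}(S)\le\mathrm{out}(S)$ whenever $S\in\mathcal A$ and $|\delta(S)|\le M$.

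Let $S$ be an inclusion-minimal counterexample, and let $C$ be a part that meets $S$. Suppose that $S\cap C$ sends $\sigma$ edges to $C\setminus S$ and $\tau$ edges to $S\setminus C$. Then
$$\mathrm{in}(S\setminus C)=\mathrm{in}(S)-\tau,\qquad\mathrm{out}(S\setminus C)=\mathrm{out}(S)-\sigma,\qquad|\delta(S\setminus C)|\le|\delta(S)|-\sigma+\tau.$$
If $\sigma\ge\tau$, then $S\setminus C$ is a smaller counterexample. Hence $\sigma<\tau$, and so $|\delta(C\setminus S)|\le|\delta(C)|+\sigma-\tau<|\delta(C)|$.

It follows that $S$ and the non-empty sets $C\setminus S$, $C\in\mathcal P$, form a partition with the first property. This partition has $\mathrm{in}(S)-\mathrm{out}(S)>0$ fewer crossing edges, a contradiction. □

## 3 Single Source

We describe the construction in a setting that will also serve in Section 4. Let $H$ and $K$ be as above. Suppose that some subsets of $K$ are called *small*, in such a way that:

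- every subset of a small set is small;
- for every $S$, at least one of $S$ and $K\setminus S$ is small;
- $K$ is not small.

For a single source, the small sets will be those that avoid the source. Note that the maximum defining $\rho$ can be restricted to small sets.

For a terminal $v$, define
$$\kappa(v)=\min\bigl(\{h\}\cup\{|\delta(S)|:\ S\text{ is small and }v\in S\}\bigr).$$
Since $H$ is connected, $\kappa(v)\ge1$. Throughout, $\beta=48\alpha$ and $q=9\beta$.

For measures $m,m'$ on the terminals, let $|m|$ be the total mass of $m$, and let $m\times m'$ be the traffic matrix with entries $m(u)m'(u')$. Then
$$m(S)\,m'(K\setminus S)\ \le\ (m\times m')[S]\ \le\ m(S)\,|m'|+|m|\,m'(S).\tag{3}$$

### 3.1 Spreading a Terminal

Fix $\lambda\ge1$, and let $T^\lambda$ be the set of terminals $v$ with $\lambda\le\kappa(v)<2\lambda$. Call a set $S$ *thin* if it is small and $|\delta(S)|\le\beta\lambda$. A partition $\mathcal Y$ of $K$ is a *$\lambda$-partition* if:

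- **(P1)** every part $Y$ with more than one vertex is small and has $|\delta(Y)|\le3\beta\lambda$;
- **(P2)** every thin set $S$ satisfies $\sum_{Y\in\mathcal Y}|\delta(S\cap Y)|\le9|\delta(S)|$.

Fix such a partition. A terminal of $T^\lambda$ is *weak* if it lies in some thin set, and *strong* otherwise. The weak terminals of one part, if there are any, form a *group*. Let $T_1,\dots,T_N$ be the groups. They have three properties.

**(G1)** *A part $Y$ that contains a group is small and has $|\delta(Y)|\le9\beta\lambda$.* If $Y$ has several vertices, this follows from (P1). Otherwise $Y$ lies inside a thin set, and (P2) applies.

**(G2)** *A thin set $S$ meets at most $9|\delta(S)|/\lambda$ groups.* If $S$ meets the group in $Y$, then $S\cap Y$ is small and contains a terminal of $T^\lambda$. So $|\delta(S\cap Y)|\ge\lambda$, and (P2) gives the bound.

**(G3)** *Let $m$ be a measure on the weak terminals with $|m|\le w$ and $m(T_j)\le w/q$ for all $j$. Then $m(S)\le w|\delta(S)|/(\beta\lambda)$ for every small $S$.* For thin sets this follows from (G2). For other small sets it follows from $|m|\le w$.

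We now assign to every $v\in T^\lambda$ a measure $a_v$ on the terminals and an edge vector $b_v$.

*Case 1: $v$ is strong.* Let $a_v$ be the unit mass at $v$, and let $b_v=0$.

*Case 2: $v$ is weak and $N<19q$.* We call $v$ *exceptional*. Let $a_v=0$, and let $b_v=1$ on every edge of $H$.

*Case 3: $v$ is weak and $N\ge19q$.* Divide the groups uniformly at random into $q$ classes whose sizes differ by at most one. The same random division is used for all terminals. Each class has at least 19 groups, and two given groups share a class with probability at most $(\lceil N/q\rceil-1)/(N-1)\le1/q$. Apply Lemma 4 separately to the groups of each class. Thus each group $T_j$ receives a vector $z_j$, and $Z_j$ is the union of the other groups in its class.

Let $v\in T_j$. We claim that every set $S$ that contains $v$ and avoids $Z_j$ has $|\delta(S)|\ge\kappa(v)$. If $S$ is small, this holds by definition. Otherwise $K\setminus S$ is small and meets at least 18 groups. Then either $|\delta(S)|>\beta\lambda$, or (G2) gives $|\delta(S)|\ge2\lambda$. This proves the claim.

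By Lemma 4, we can therefore choose a flow $f_v$ of $\kappa(v)$ units, on paths from $v$ to $Z_j$, whose load is at most $z_j$. Let $b_v$ be the expected load of $f_v$. Define $a_v$ so that $\kappa(v)a_v(u)$ is the expected amount of $f_v$ that ends at $u$.

**Lemma 6** *The following statements hold.*

*(a) If $v\in T^\lambda$ is not exceptional, then $a_v$ is a probability measure, and $a_v(S)\le|\delta(S)|/(\beta\lambda)$ for every small $S$.*

*(b) If $v\in T^\lambda\cap S$, then $\kappa(v)\,a_v(K\setminus S)\le b_v(\delta(S))$.*

*(c) Let $d$ be a non-negative weight on the terminals with $d(Y)\le\Delta|\delta(Y)|$ for every small part $Y$. Then $\sum_{v\in T^\lambda}d(v)b_v(e)=O(\alpha^2\lambda\Delta)$ for every edge $e$.*

*Proof* (a) In Case 1, every small set containing $v$ has boundary larger than $\beta\lambda$. In Case 3, the group of $v$ receives no flow from $v$, and another group receives flow only when it is in the same class. So $a_v(T_j)\le1/q$ for all $j$, and (G3) applies.

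(b) In Cases 1 and 2 the left side is zero. In Case 3, every path that ends outside $S$ crosses $\delta(S)$.

(c) Strong terminals contribute nothing. By (G1), each group has weight at most $9\beta\lambda\Delta$. In Case 2 there are fewer than $19q$ groups. In Case 3 there are $q$ classes, and the vectors $z_j$ of one class sum to at most 3. In both cases the sum is at most $19q\cdot9\beta\lambda\Delta$. □

Define
$$y_v=4b_v+24\,\kappa(v)\,g[a_v\times a_v].$$
The next lemma is the core of the construction. It says that $y_v$ attaches $v$ to the measure $a_v$ with its full connectivity $\kappa(v)$.

**Lemma 7 (Spreading)** *Suppose that $v\in T^\lambda$ is not exceptional, $v\in S$ and $a_v(S)\le2/3$. Then $\hat y_v(\delta(S))\ge\kappa(v)$.*

*Proof* The assumptions exclude Cases 1 and 2. Let $F=\{e\in\delta(S):y_v(e)\ge1\}$ and $\mu=\kappa(v)-|F|$. We may assume that $\mu>0$, so $|F|<2\lambda$. We have to prove that $y_v(\delta(S)\setminus F)\ge\mu$.

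The flow $f_v$ has load at most 1 on each edge, so at least $\mu$ units of it avoid $F$. Each path that avoids $F$ either uses $\delta(S)\setminus F$ or ends in $S$.

Suppose first that, with probability at least $1/2$, at least $\mu/2$ units use $\delta(S)\setminus F$. Then $4b_v(\delta(S)\setminus F)\ge\mu$, and we are done.

Otherwise, with probability at least $1/2$, at least $\mu/2$ units end in $S$. For each such outcome select exactly $\mu/2$ of these units, and for the other outcomes select nothing. Let $m(u)$ be the expected selected amount that ends at $u$. Then $m$ is supported on $S$, and
$$m\le\kappa(v)\,a_v,\qquad\frac\mu4\le|m|\le\frac\mu2,\qquad m(T_j)\le\frac{\mu}{2q}\quad\text{for all }j.$$
The last inequality holds because $T_j$ receives at most $\mu/2$ selected units in any outcome, and it receives flow with probability at most $1/q$.

Put $X=m\times a_v$. By (3), $X[S]\ge\frac\mu4\cdot\frac13=\frac\mu{12}$. For every small set $S'$, inequality (3), property (G3) and Lemma 6(a) give
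$$X[S']\le m(S')+\frac\mu2\,a_v(S')\le\frac{\mu\,|\delta(S')|}{\beta\lambda}.$$
Hence $\rho(X)\le\mu/(\beta\lambda)$. By Lemma 3,
$$g[X](F)\le2\lambda\cdot\frac{\alpha\mu}{\beta\lambda}=\frac\mu{24},\qquad\text{and so}\qquad g[X](\delta(S)\setminus F)\ge\frac\mu{24}.$$
Finally, $X\le\kappa(v)\,a_v\times a_v$ entrywise. Thus $y_v\ge24\,g[X]$, and the lemma follows. □

### 3.2 Joining Two Terminals

For $s,t\in T^\lambda$ with $\kappa(s)=\kappa(t)$, define
$$y_{st}=y_s+y_t+3\,\kappa(s)\,g[a_s\times a_t].\tag{4}$$

**Lemma 8** *If $\kappa(s)=\kappa(t)=h$, then $y_{st}$ covers $(s,t)$.*

*Proof* Let $s\in S$ and $t\notin S$. One side of this cut is small, so $|\delta(S)|\ge h$. If $s$ or $t$ is exceptional, then $\hat y_{st}=1$ everywhere, and we are done. Assume that neither is exceptional.

If $a_s(S)\le2/3$ or $a_t(K\setminus S)\le2/3$, then Lemma 7 applies. Otherwise, the matrix $X=a_s\times a_t$ has $X[S]\ge4/9$. Moreover, $\rho(X)\le2/(\beta\lambda)$ by (3) and Lemma 6(a).

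Let $F=\{e\in\delta(S):y_{st}(e)\ge1\}$. We may assume that $|F|<h$. Since $h<2\lambda$, we get $g[X](F)\le4\alpha/\beta=1/12$. Therefore $y_{st}(\delta(S)\setminus F)\ge3h\,(4/9-1/12)\ge h$. □

The next lemma bounds the load. It allows different commodities to be treated with different values of $\lambda$, provided that every terminal has a single pair $a_v,b_v$.

**Lemma 9** *Let $D$ be a demand on commodities in $H$ for which (4) is defined, and suppose that $\rho(D)\le1/h$. Let $d(v)$ be the total demand of the commodities with an end at $v$, and let $L=\max_e\sum_vd(v)b_v(e)$. Then, for every edge $e$,*
$$\sum_iD_i\,y_{s_it_i}(e)\le4L+\alpha(51L+3).$$

*Proof* By linearity, $\sum_iD_iy_{s_it_i}=4\sum_vd(v)b_v+g[X]$, where
$$X=24\sum_vd(v)\kappa(v)\,a_v\times a_v+3\sum_iD_i\kappa(s_i)\,a_{s_i}\times a_{t_i}.$$
Fix a set $S$. Let $\varepsilon_v$ be the mass of $a_v$ on the side of the cut that does not contain $v$. Then $(a_v\times a_v)[S]\le2\varepsilon_v$. Similarly, $(a_s\times a_t)[S]$ is at most $\varepsilon_s+\varepsilon_t$ if $S$ does not separate $s$ and $t$, and it is at most 1 in any case. By Lemma 6(b),
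$$X[S]\le51\sum_vd(v)\kappa(v)\varepsilon_v+3h\,D[S]\le(51L+3)\,|\delta(S)|.$$
Now apply Lemma 3. □

**Theorem 1** *Suppose that all capacities are equal and all commodities have the same source. For every $h$, there is an $h$-route scheme with competitive ratio $O(\log^3k)$. The bound holds even against the best classical flow that sends $hD_i$ units for each commodity $i$.*

*Proof* Scale the capacities to 1 and take $H=G$. Call a set small if it avoids the source. Every terminal has $\kappa(v)=h$, and we put $\lambda=h$. Lemma 5, applied to the small sets with $M=3\beta h$, gives a $\lambda$-partition. By Lemmas 8 and 1, the vectors (4) define a scheme.

Suppose that a classical flow of congestion 1 sends $hD_i$ units for every $i$. This is the case, in particular, if $\mathrm{opt}(D)\le1$. Then $\rho(D)\le1/h$, and $d(Y)=D[Y]\le|\delta(Y)|/h$ for every small set $Y$. Lemma 6(c) with $\Delta=1/h$ gives $L=O(\alpha^2)$. By Lemma 9, the congestion of the scheme is $O(\alpha^3)$. □

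## 4 Multiple Sources

With multiple sources, two new issues arise. First, commodities with both ends in one part may have a total demand far larger than the boundary of the part. We deal with this by recursion. Second, the ends of a commodity may be $h$-connected to each other although their values $\kappa$ are below $h$. In that case Lemma 8 does not apply.

Until the proof of Theorem 2, all capacities are 1.

### 4.1 The Hierarchy of Clusters

We define *clusters* recursively, starting with $V$. Every cluster $K$ induces a connected graph $H=G[K]$ and contains at least two terminals. Within $K$, a set is *small* if it contains at most half of the terminals of $K$. The three conditions of Section 3 hold, and singletons are small. Unless a subscript says otherwise, $\delta$, $\rho$, $\kappa$ and $g$ refer to $H$.

Let $\mathcal P_K$ be the partition given by Lemma 5 for the small sets and $M=3\beta h$. The *children* of $K$ are the vertex sets of those components of the graphs $H[C]$, $C\in\mathcal P_K$, that contain at least two terminals.

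**Lemma 10** *Every vertex lies in at most $\log_2(2k)$ clusters, and every cluster $K$ has $|\delta_G(K)|\le3\beta h\log_2(2k)$.*

*Proof* The children of $K$ are disjoint, and each has at most half of its terminals. This gives the first claim. A child $K'$ is a component of a part $C$ with more than one vertex. Hence $|\delta_G(K')|\le|\delta_G(K)|+|\delta_H(C)|\le|\delta_G(K)|+3\beta h$, which gives the second claim. □

A commodity *belongs to* the smallest cluster $K$ such that its ends are $h$-connected in $G[K]$. It will be routed entirely in $G[K]$. The choice of $K$ has the following consequence.

$(*)$ *No elementary $h$-flow of a commodity that belongs to $K$ is contained in a part of $\mathcal P_K$.*

Fix a cluster $K$. For every power of two $\lambda$ with $1\le\lambda\le h$, apply Lemma 5 with $M=3\beta\lambda$ to the family of all subsets of parts of $\mathcal P_K$. Call the resulting partition $\mathcal Y_\lambda$. It refines $\mathcal P_K$.

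**Lemma 11** *The partition $\mathcal Y_\lambda$ is a $\lambda$-partition.*

*Proof* Property (P1) holds because all parts of $\mathcal P_K$ are small. If $S$ is thin, then
$$\sum_{C\in\mathcal P_K}|\delta(S\cap C)|\le3|\delta(S)|\le3\beta\lambda.$$
So the guarantee of Lemma 5 for $\mathcal Y_\lambda$ applies to every set $S\cap C$. Summing over $C$ gives (P2). □

Every terminal $v$ of $K$ lies in $T^\lambda$ for exactly one of these values of $\lambda$. We construct $a_v$, $b_v$ and $y_v$ as in Section 3.1, using $\mathcal Y_\lambda$.

### 4.2 Commodities Behind Small Cuts

Let $v$ be a terminal of $K$ with $\kappa(v)<h$. Its *region* $R(v)$ is a fixed inclusion-minimal small set that contains $v$ and has $|\delta(R(v))|=\kappa(v)$.

Let $(s_i,t_i)$ belong to $K$. If $\kappa(s_i)<h$, then $R(s_i)$ cannot separate the pair. So $t_i\in R(s_i)$ and $\kappa(t_i)\le\kappa(s_i)$. By symmetry, $\kappa(s_i)=\kappa(t_i)$ in all cases, and so (4) is defined.

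If $\kappa(s_i)=h$, put $x_i=y_{s_it_i}$. Otherwise, obtain $x_i$ from $y_{s_it_i}$ by adding 1 on every edge of $H$ that has at least one end in $R(s_i)$.

**Lemma 12** *The vector $x_i$ covers $(s_i,t_i)$ in $H$.*

*Proof* Write $s=s_i$ and $t=t_i$. By Lemma 8, we may assume that $\kappa(s)<h$. If $s$ is exceptional, then $\hat x_i=1$ on all of $H$, and the pair is $h$-connected in $H$.

Otherwise, let $R=R(s)$, and let $S$ separate $s$ and $t$. After complementing $S$ if necessary, we have $a_s(S)\le1/2$. By Lemma 6(a), $a_s(R)\le2/\beta\le1/6$. So Lemma 7 applies to $s$ and $S\cup R$, and
$$\hat x_i(\delta(S\cup R))\ge\kappa(s)=\hat x_i(\delta(R)).$$
By (1), it follows that $\hat x_i(\delta(S))\ge\hat x_i(\delta(S\cap R))=|\delta(S\cap R)|$. Both $s$ and $t$ lie in $R$, so $S\cap R$ separates them. Its boundary therefore has at least $h$ edges. □

It remains to check that the regions do not overlap too much.

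**Lemma 13** *Let $d$ be a non-negative weight on the terminals of $K$ such that $d(Y)\le2|\delta(Y)|$ whenever $Y$ is contained in a part of $\mathcal P_K$. For every vertex $u$, the terminals whose regions contain $u$ have total weight at most $12h$.*

*Proof* A region $R$ is small and has $|\delta(R)|<h$. By Lemma 5,
$$d(R)\le2\sum_{C\in\mathcal P_K}|\delta(R\cap C)|\le6h.$$

Let $I$ be the set of terminals whose regions contain $u$. We claim that for all $v,v'\in I$, either $v\in R(v')$ or $v'\in R(v)$. Otherwise, $R(v)\setminus R(v')$ is a small proper subset of $R(v)$ that contains $v$, so its boundary exceeds $\kappa(v)$. The same holds with $v$ and $v'$ exchanged, and this contradicts (2).

Consequently, $d(I)^2\le2\sum_{v\in I}d(v)\,d(R(v))\le12h\,d(I)$. □

### 4.3 Putting it Together

By Lemmas 12 and 1, the vectors $x_i$ define a scheme. A commodity that belongs to $K$ has $p_i\le\min\{1,x_i\}$ on the edges of $G[K]$, and $p_i=0$ elsewhere. Nothing in the construction depends on the demand.

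**Lemma 14** *If $\mathrm{opt}(D)\le1$, then the commodities that belong to a cluster $K$ put a load of $O(h\log^3k)$ on each edge of $G[K]$.*

*Proof* Fix a feasible $h$-route flow for $D$, and consider its elementary flows for the commodities that belong to $K$. Call such a flow *inner* if it lies in $H=G[K]$, and *outer* otherwise. Split the demands of these commodities accordingly, as $D^{\rm in}+D^{\rm out}$.

Every outer flow uses an edge of $\delta_G(K)$. Hence $\sum_iD_i^{\rm out}\le|\delta_G(K)|=O(h\log^2k)$ by Lemma 10. Since $p_i\le1$, this also bounds the load that the scheme causes for $D^{\rm out}$.

An inner flow crosses every cut of $H$ that separates its ends on at least $h$ edges. So $\rho(D^{\rm in})\le1/h$.

Let $d(v)$ be the inner demand with an end at $v$, and let $Y$ be contained in a part of $\mathcal P_K$. By $(*)$, every inner flow with an end in $Y$ uses an edge of $\delta(Y)$. Such a flow has at most two ends in $Y$, so $d(Y)\le2|\delta(Y)|$.

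We can therefore apply Lemma 6(c) to each $\mathcal Y_\lambda$ with $\Delta=2$. Summing over the powers of two $\lambda\le h$ gives $L=O(\alpha^2h)$. By Lemma 9, the vectors $y_{s_it_i}$, weighted by $D^{\rm in}$, contribute $O(\alpha^3h)$ to each edge. By Lemma 13, applied to both ends of the edge, the regions contribute at most $24h$. □

**Theorem 2** *For every $h\ge1$ and every undirected network with capacities in $[1,U]$ and $k$ commodities, each of them $h$-connected, there is an $h$-route scheme with competitive ratio $O(hU\log^4k)$. For rational capacities it can be computed in polynomial time.*

*Proof* For unit capacities, combine Lemmas 10 and 14. For capacities in $[1,U]$, use the scheme constructed for unit capacities. If $\mathrm{opt}(D)\le1$, then $D/U$ is feasible for unit capacities. So every edge receives a load of $O(hU\log^4k)$, while its capacity is at least 1. The algorithmic claim follows from Lemma 2. □

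## 5 Tightness of the Dependence on $h$ and $U$

In the lower bound, every commodity must choose between a cheap nearby resource and a large shared one. This kind of dilemma underlies the lower bounds for directed and node-capacitated graphs [2,12]. Here the disjointness requirement creates it in an undirected graph with edge capacities.

**Theorem 3** *Let $h\ge2$, $U\ge1$ and $1\le\ell\le h-1$ be integers. There is an outerplanar multigraph with capacities in $\{1,U\}$ and $k=\ell^3U^2$ commodities on which every $h$-route scheme has competitive ratio at least $\ell U/4$.*

*Proof* Take vertices $v_0,\dots,v_k$ and commodities $(v_{i-1},v_i)$ for $i=1,\dots,k$. There are three kinds of edges.

- Consecutive vertices are joined by a *bundle* of $h-1$ parallel edges of capacity $U$.
- The bundles are divided into $(\ell U)^2$ *blocks* of $\ell$ consecutive bundles. The two end vertices of each block are joined by one *short* edge of capacity 1.
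- The vertices $v_0$ and $v_k$ are joined by $\ell$ *long* edges of capacity $U$.

The cut $\delta(\{v_0,\dots,v_{i-1}\})$ consists of bundle $i$, the short edge of its block and the long edges. So every elementary $h$-flow of commodity $i$ uses that short edge or a long edge. Fix a scheme.

Suppose that, in some block, every commodity uses the short edge with probability at least $1/2$. Give each commodity of this block demand $U$, and give all others demand 0. The scheme has congestion at least $\ell U/2$. On the other hand, the $j$-th commodity of the block can use its own bundle together with one more path, formed by the $j$-th long edge and the $j$-th edge of every other bundle. This routing has congestion at most 2. The ratio is thus at least $\ell U/4$.

Otherwise, every block has a commodity that uses a long edge with probability at least $1/2$. Give one such commodity in each block demand 1, and give all others demand 0. Each of them can be routed within its block, using the short edge, so the optimum is at most 1. The scheme puts a total load of at least $(\ell U)^2/2$ on the long edges, whose total capacity is $\ell U$. Its congestion is at least $\ell U/2$. □

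For $\ell=h-1$, the lower bound is $(h-1)U/4$. On the same instance, Theorem 2 gives $O(hU\log^4(hU))$. In particular, a factor linear in $h$ is necessary even for uniform capacities. Theorem 1 shows that this factor is caused by the presence of multiple sources.

### 5.1 Unrestricted capacities

For $\ell=1$, Theorem 3 gives the lower bound $\sqrt k/4$. A matching upper bound follows from a general argument that does not use the structure of multiroute flows. It is a fractional variant of the peeling arguments of Hajiaghayi et al. [12] and of Bertsimas and Goyal [5].

**Theorem 4** *For arbitrary capacities and every $h$, there is an $h$-route scheme with competitive ratio at most $2\sqrt k$. For every $h\ge2$ and every perfect square $k$, some network requires ratio at least $\sqrt k/4$.*

*Proof* Only the upper bound remains. Write $\|p\|=\max_ep(e)/c(e)$. Let $P_i$ be the convex hull of the incidence vectors of the elementary $h$-flows of commodity $i$. Let $p_i^0$ minimize $\|p\|$ over $P_i$, and put $\gamma_i=\|p^0_i\|$. Every demand with $\mathrm{opt}(D)\le1$ satisfies $D_i\le1/\gamma_i$. We bound the congestion for all such demands.

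We build the scheme in rounds. Let $r_i$ be the fraction of commodity $i$ that is not yet routed, so initially $r_i=1$. If there are vectors $p_i\in P_i$ with $\|\sum_ir_ip_i/\gamma_i\|\le\sqrt k$, we route the remaining fractions by them and stop. This adds at most $\sqrt k$ to the congestion.

Otherwise, the minimax theorem gives edge lengths $w\ge0$ with $\sum_ec(e)w(e)=1$ and $\sum_ir_i\theta_i>\sqrt k$, where
$$\theta_i=\frac1{\gamma_i}\min_{p\in P_i}\sum_ew(e)p(e)\in[0,1].$$
We route a fraction $r_i\theta_i$ of commodity $i$ by $p_i^0$. A feasible flow has total $w$-length at most 1, so $\sum_iD_i\gamma_i\theta_i\le1$. Hence this round adds at most $\sum_iD_ir_i\theta_i\gamma_i\le1$ to the congestion.

Each round of the second kind decreases $\sum_ir_i$ by more than $\sqrt k$. There are therefore at most $\sqrt k$ such rounds, and the total congestion is at most $2\sqrt k$. □

We have not determined the correct powers of $\log k$ in Theorems 1 and 2.
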